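\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{proposition}[Theorem]{Proposition}
\newtheorem{corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[Theorem]{Remark}
\newtheorem{algorithm}{Algorithm}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\PX}{\mathcal{P}(X)}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\title{A complexity trichotomy for Hamilton-Jacobi equations in density space
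via an iterated Hopf formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We classify the computational complexity of first-order Hamilton-Jacobi equations
in density space over a torus of fixed dimension. Fix a smooth, efficiently
computable Hamiltonian $H(x,p)$ with $|\nabla_xH|\le C(1+|p|)$. Let the initial cost
be convex and the interaction potential concave, both given explicitly and with a
fixed, sufficiently large Lipschitz bound. Evaluating the viscosity solution at one
density, to inverse polynomial accuracy, is in P if $H$ is convex in $p$,
NP-complete if $H$ is concave and not affine in $p$, and PSPACE-complete in every
other case, even in dimension one. The last case includes $\frac12(p_1^2-p_2^2)$.
There, unless the polynomial hierarchy collapses, the solution cannot be approximated
by any Hopf-type formula with polynomially many variables, a polynomial-time
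objective, and a bounded number of maximizations and minimizations.
\end{abstract}

\section{Introduction}

Optimal transport and potential mean field games are control problems whose state is
a probability density. Their values solve a Hamilton-Jacobi equation in density space
(HJD). On the torus $X=\R^d/\Z^d$, with $\delta_\rho$ denoting the first variation,
this equation reads
\begin{equation}\label{HJD}
\begin{cases}
\displaystyle\partial_sU(s,\rho)+\int_XH\big(x,\nabla_x\delta_\rho U\big)\,d\rho(x)+F(\rho)=0,\\
U(0,\rho)=G(\rho).
\end{cases}
\end{equation}
Hamiltonians that are neither convex nor concave in $p$ arise when two opponents
compete for control of the population.

A grid of mesh $\delta$ in density space has exponentially many points in $1/\delta$,
even when $d=1$. Chow, Li, Osher and Yin \cite{CLOY} call this the curse of infinite
dimensionality. Building on \cite{DO,CDOY}, they propose to avoid it with a
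generalized Hopf formula, which expresses $U(t,\rho)$ as one maximization over
functions on $X$. They justify a discrete version under convexity assumptions, apply
it numerically to $H=\frac12(p_1^2-p_2^2)$, and ask how far its validity extends.
Behind this lies a question that refers to no particular formula: \emph{for which
Hamiltonians can the curse be overcome at all?}

We answer this question for convex $G$ and concave $F$, that is, under the usual
monotonicity conditions. Fix $d\ge1$ and a smooth, efficiently computable $H$ with
$|\nabla_xH|\le C_0(1+|p|)$. The input consists of $t\le1$, $\rho$, and explicitly
given $F$ and $G$ with a fixed, sufficiently large Lipschitz bound. The accuracy
$\delta$ is specified by writing $1/\delta$ in unary. Theorem \ref{main} states that
comparing $U(t,\rho)$ with a threshold, to accuracy $\delta$, has the following
complexity.
\begin{center}
\begin{tabular}{ll}
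\hline
dependence of $H$ on $p$ & complexity\\
\hline
convex & in P\\
concave, not affine & NP-complete\\
neither convex nor concave & PSPACE-complete\\
\hline
\end{tabular}
\end{center}
The main assertion is the last line. It holds already for $F=0$ and the uniform
density. Unless the polynomial hierarchy collapses, it excludes every efficiently
evaluable formula with a bounded number of maximizations and minimizations, whether
the unknowns are functions of space or of space and time (Corollary \ref{noformula}).
This contrasts with $\R^n$, where Hopf's formula solves
$\partial_su+H(\nabla u)=0$ with convex data by one maximization, for arbitrary $H$
and $n$ \cite{BE}. We also prove an unconditional statement: if $F$ and $G$ are known
only through their values, then polynomially many values suffice exactly when $H$ is
convex in $p$ (Theorem \ref{query}).

The proof starts by showing that $N$ short steps of the Hopf formula approximate $U$
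within $O(N^{-1/2})$. Near a smooth solution of the equation on $X$, this iteration
reduces to the maximization of a quadratic reward over martingales. Mass placed where
$H$ has a concave direction rewards the variance of a linear form of the martingale,
and mass placed where $H$ has a convex direction penalizes it. Focusing of
characteristics makes the ratio of the two effects strictly monotone in time. We can
then force each coordinate to be revealed as a fair bit at a prescribed moment, and
the martingale simulates an interactive proof.

In the literature on \eqref{HJD} with nonconvex $H$, Gangbo, Mayorga and
\'Swi\k{e}ch \cite{GMS} prove well-posedness and convergence of particle
approximations, and Daudin, Jackson and Seeger \cite{DJS} obtain algebraic rates.
These approximations are PDEs whose dimension is a power of $1/\delta$. Delarue and
Martini \cite{DM} give efficient approximations of smooth convex mean field control
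problems, and the first line of the table is the expected one. Issa \cite{Issa} proves
a Hopf formula of the form \eqref{hopf} for convex spin glass models and conjectures
nonconvex versions. The lower bounds that we know of for mean field problems concern
discrete models whose dynamics vary with the instance \cite{HHK,YGH}. Here the
equation is fixed, and the whole instance is encoded in a convex initial cost.

Several tools have earlier sources. Viscosity solutions are constructed by iterating
short-time operators in \cite{Sou,Wei}. Representations of convex game values by
martingales go back to the stochastic program maximin for linear differential games
\cite{KK} and to games with incomplete information \cite{CR}. We reduce from
stochastic satisfiability \cite{Pap,CFLS}, with the gap supplied by
$\mathrm{IP}=\mathrm{PSPACE}$ \cite{LFKN,Shamir,Shen}. The query bound adapts a
standard argument for estimating the radius of a convex body; see \cite{BGK}.

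Section \ref{sec2} defines the solution and proves the iterated formula. Section
\ref{sec3} states the classification and proves its lower bounds. Section \ref{sec4}
gives the matching algorithms, and Section \ref{sec5} treats examples.

\section{Iterated Hopf formula in density space}\label{sec2}

We first fix the notion of solution, and then approximate the solution by repeated
use of the Hopf formula.

\subsection{Viscosity solutions}

Let $\PX$ be the set of probability measures on $X$, and write
$\pair\Phi\rho=\int_X\Phi\,d\rho$. For functionals on $\PX$, Lipschitz continuity
refers to the $1$-Wasserstein distance $d_1$, and convexity refers to the segments
$(1-\theta)\mu+\theta\nu$. We assume:
\begin{enumerate}
\item[(A1)] $H\in C^\infty(X\times\R^d)$ and $|\nabla_xH(x,p)|\le C_0(1+|p|)$.
\item[(A2)] $G$ and $-F$ are convex and $L$-Lipschitz.
\end{enumerate}
Constants denoted by $C$ depend only on $H$ and $L$.

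Fix integers $K\ge(1+2L)e^{C_0}$ and $K'\ge(1+K)e^{C_0}$. Let
$\tilde H=\zeta(p)H$, where $0\le\zeta\le1$ is a standard smooth, compactly supported
cutoff equal to $1$ for $|p|\le K'+1$. Let $S_h$ be the viscosity semigroup on $C(X)$
of
\[
\partial_s\Phi+\tilde H(x,\nabla\Phi)=0 .
\]
It is monotone and commutes with the addition of constants, so it is nonexpansive in
the uniform norm. It also satisfies the standard estimate
\begin{equation}\label{lip}
1+\Lip(S_h\Phi)\le(1+\Lip\Phi)\,e^{C_0h}.
\end{equation}
In particular, for $K$-Lipschitz $\Phi$ and $h\le1$, it solves the equation with $H$
itself.

As in \cite{GMS,DJS}, we interpret \eqref{HJD} through Lions' lift. Let
$\HH=L^2((0,1);\R^d)$, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$, and
regard its elements as random variables. For $W\colon\PX\to\R$, let $\hat W(Y)$ be
the value of $W$ at the law of $Y$ modulo $\Z^d$. The lifted equation is
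\begin{equation}\label{lift}
\partial_su+\cH(Y,Du)=0,\quad u(0,\cdot)=\hat G,\qquad
\cH(Y,P):=\E\,\tilde H(Y,P)+\hat F(Y).
\end{equation}
The function $\cH$ is bounded, and for some $M=M(H,L)$,
\begin{equation}\label{M}
|\cH(Y,P)-\cH(Y',P')|\le M\big(\|Y-Y'\|+\|P-P'\|\big).
\end{equation}
We use the following theorem of Crandall and Lions \cite{CL}. On a real Hilbert space,
let $\cH$ be bounded and satisfy \eqref{M}. Then the comparison principle holds
between bounded uniformly continuous viscosity sub- and supersolutions, and every
bounded Lipschitz initial datum has a unique solution in that class. Let $u$ be this
solution of \eqref{lift} on $[0,1]\times\HH$.

\subsection{The iterated formula}

For a convex Lipschitz functional $W$, define the Hopf operator by
\begin{equation}\label{hopf}
T_hW(\rho):=\sup_{\Phi\in C(X)}\big\{\pair{S_h\Phi}{\rho}-W^*(\Phi)\big\},\qquad
W^*(\Phi):=\max_{\mu\in\PX}\big\{\pair\Phi\mu-W(\mu)\big\}.
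\end{equation}
This is the formula of \cite{CLOY} for $F=0$, with the adjoint state taken in the
viscosity sense and parametrized by its initial value.

\begin{proposition}[Iterated Hopf formula]\label{iter}
Assume (A1) and (A2). Let $t\in(0,1]$, $h=t/N$, and
\begin{equation}\label{scheme}
U_0=G,\qquad U_{k+1}=T_h(U_k-hF),\quad 0\le k<N.
\end{equation}
The functionals $U_k$ for $k\le N$, and $U_k-hF$ for $k<N$, are convex and
$K$-Lipschitz and do not depend on the cutoff. Moreover,
\[
\sup_{Y\in\HH}|u(t,Y)-\hat U_N(Y)|\le C\sqrt h .
\]
\end{proposition}

Thus $u(t,Y)$ depends only on the law $\rho$ of $Y$ modulo $\Z^d$, and not on the
cutoff. We denote it by $U(t,\rho)$ and call it the solution of \eqref{HJD}. The proof
uses three lemmas. Call $\Phi\in C(X)$ a \emph{minorant} of $W$ if
$\pair\Phi\cdot\le W$ on $\PX$.

\begin{Lemma}\label{gen}
Let $W$ be convex and $\ell$-Lipschitz.
\begin{enumerate}
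\item[(a)] $W$ is the supremum of $\pair\Phi\cdot$ over its $\ell$-Lipschitz minorants.
\item[(b)] If $W=\sup_{\Phi\in\mathcal A}\pair\Phi\cdot$ with
$\mathcal A\subset C(X)$, then
$T_hW=\sup_{\Phi\in\conv\mathcal A}\pair{S_h\Phi}\cdot$.
\end{enumerate}
\end{Lemma}

\begin{proof}
By the Hahn-Banach theorem, $W$ is the supremum of $\pair\Phi\cdot$ over all
minorants. Given a minorant $\Phi$, the function
$\Phi'(x)=\max_y\{\Phi(y)-\ell\dist(x,y)\}$ is $\ell$-Lipschitz and at least $\Phi$.
If $\nu$ is the image of $\mu$ under a measurable choice of maximizer, then
\[
\pair{\Phi'}\mu\le\pair\Phi\nu-\ell d_1(\mu,\nu)\le W(\nu)-\ell d_1(\mu,\nu)\le W(\mu).
\]
This proves (a). Since $S_h$ commutes with constants, $T_hW$ is the supremum of
$\pair{S_h\Phi}\cdot$ over all minorants, and these include $\conv\mathcal A$.
Conversely, for a minorant $\Phi$, Sion's minimax theorem \cite{Sion} gives
\[
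\sup_{\Psi\in\conv\mathcal A}\ \min_{\mu\in\PX}\pair{\Psi-\Phi}\mu
=\min_{\mu\in\PX}\{W(\mu)-\pair\Phi\mu\}\ge0 .
\]
So for each $\gamma>0$ some $\Psi\in\conv\mathcal A$ satisfies $\Phi\le\Psi+\gamma$,
and then $S_h\Phi\le S_h\Psi+\gamma$.
\end{proof}

We call a pair of functions $(v,v^+)$ \emph{consistent at $(Y,P)$} if, for every
$\alpha\in\R$, every $\kappa\ge1$ and each choice of sign,
\begin{equation}\label{cons}
\begin{split}
&\pm\big(v(Z)-\alpha-(P,Z-Y)\big)\le\tfrac\kappa2\|Z-Y\|^2\quad\text{for all }Z\\
&\qquad\Longrightarrow\quad
\pm\big(v^+(Y)-\alpha+h\,\cH(Y,P)\big)\le C\kappa h^2 .
\end{split}
\end{equation}

\begin{Lemma}\label{step1}
The pair $(u(s,\cdot),u(s+h,\cdot))$ is consistent at every $(Y,P)$. The same holds
for $(\Phi,S_h\Phi)$, with $\R^d$ and $\tilde H$ in place of $\HH$ and $\cH$.
\end{Lemma}

\begin{proof}
One proof covers both statements. Shift the initial time to $0$ and consider the upper
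sign. With $r=\|Z-Y\|+Ms$, set
\[
w(s,Z)=\alpha+(P,Z-Y)-s\,\cH(Y,P)+\tfrac\kappa2r^2+Msr .
\]
A test function touching $w$ from below at $(s,Z)$ has time derivative
$-\cH(Y,P)+M(\kappa r+Ms)+Mr$, and its gradient is within $\kappa r+Ms$ of $P$. By
\eqref{M}, $w$ is a supersolution. For a large constant $C_1$, the function
$\min\{w,C_1(1+s)\}$ is a bounded Lipschitz supersolution lying above $u$ at time $0$.
Comparison gives
\[
u(h,Y)\le w(h,Y)=\alpha-h\,\cH(Y,P)+(\tfrac\kappa2+1)M^2h^2 .
\]
For the lower sign, apply this to $-u$ and the Hamiltonian $-\cH(Y,-P)$.
\end{proof}

\begin{Lemma}\label{step2}
If $U_k$ is convex and Lipschitz, then $(\hat U_k,\hat U_{k+1})$ is consistent at every
$(Y,P)$ that takes finitely many values.
\end{Lemma}

\begin{proof}
Let $W=U_k-hF$. We have $h|\hat F(Z)-\hat F(Y)|\le\frac12h^2L^2+\frac12\|Z-Y\|^2$. So
the hypothesis of \eqref{cons} for $\hat U_k$ implies the same hypothesis for $\hat W$,
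with
\[
\kappa'=\kappa+1,\qquad\alpha'=\alpha-h\hat F(Y)\pm\tfrac12h^2L^2 .
\]
Let $(Y,P)=(y_i,p_i)$ on an event $\Omega_i$ of probability $\theta_i>0$, and put
$f_i^\pm(z)=p_i\cdot(z-y_i)\pm\frac{\kappa'}2|z-y_i|^2$ for $z\in\R^d$.

\emph{Upper sign.} Let $\Phi$ be a minorant of $W$, and let
$\alpha_i=\max_{\R^d}(\Phi-f_i^+)$, attained at $z_i$. Taking $Z=z_i$ on $\Omega_i$
gives $\sum\theta_i\alpha_i\le\alpha'$. By Lemma \ref{step1},
\[
S_h\Phi(y_i)\le\alpha_i-h\tilde H(y_i,p_i)+C\kappa'h^2 .
\]
Average over $i$ and take the supremum over $\Phi$.

\emph{Lower sign.} The function $\bar f_i(x)=\max_{z\in x+\Z^d}f_i^-(z)$ is continuous
on $X$. Given measures $\mu_i\in\PX$, choose $Z$ whose conditional law modulo $\Z^d$ on
$\Omega_i$ is $\mu_i$, and which realizes this maximum there. This is possible because
$\Omega_i$ has no atoms. The hypothesis gives
\[
W\Big(\sum_i\theta_i\mu_i\Big)-\sum_i\theta_i\pair{\bar f_i}{\mu_i}\ge\alpha' .
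\]
Write $W$ as a supremum over minorants, and exchange this supremum with the minimum
over $(\mu_i)$ by Sion's theorem. For each $\gamma>0$ we obtain a minorant $\Phi$ for
which the numbers $\alpha_i=\min_X(\Phi-\bar f_i)$ satisfy
$\sum\theta_i\alpha_i\ge\alpha'-\gamma$. Since $\Phi\ge\alpha_i+f_i^-$ on $\R^d$,
Lemma \ref{step1} gives
\[
S_h\Phi(y_i)\ge\alpha_i-h\tilde H(y_i,p_i)-C\kappa'h^2 .
\]
Average over $i$ and let $\gamma\to0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{iter}]
By Lemma \ref{gen}, \eqref{lip} and induction, $U_k$ is convex and
$1+\Lip U_k\le(1+L+khL)e^{C_0kh}$. This gives the Lipschitz bounds. Only $K$-Lipschitz
functions $\Phi$ are needed in \eqref{scheme}, so the cutoff plays no role there.

Let $(v_k)$ and $(w_k)$ be the sequences $(u(kh,\cdot))$ and $(\hat U_k)$, in either
order. Put $\eta=\sqrt h$ and
\[
e_k=\sup_{Y,Z}\Big\{v_k(Y)-w_k(Z)-\frac{\|Y-Z\|^2}{2\eta}\Big\}.
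\]
Then $e_0\le L^2\eta/2$. By continuity, we may restrict to $Y,Z$ with finitely many
values. One of $v_k,w_k$ is $K$-Lipschitz, so we may also require
$\|Y-Z\|\le2K\eta$: any other pair is improved by $(Y,Y)$ or by $(Z,Z)$.

Fix such a pair, let $P=(Y-Z)/\eta$, and define
\begin{align*}
\alpha&=\sup_{Y'}\{v_k(Y')-(P,Y'-Y)-\|Y'-Y\|^2/\eta\},\\
\beta&=\inf_{Z'}\{w_k(Z')-(P,Z'-Z)+\|Z'-Z\|^2/\eta\}.
\end{align*}
Expanding the square gives
\[
\frac{\|Y'-Z'\|^2}{2\eta}\le\frac{\|Y-Z\|^2}{2\eta}+(P,Y'-Y)-(P,Z'-Z)
+\frac{\|Y'-Y\|^2+\|Z'-Z\|^2}{\eta},
\]
so $\alpha-\beta\le e_k+\|Y-Z\|^2/(2\eta)$. Lemmas \ref{step1} and \ref{step2}, with
$\kappa=2/\eta$, yield
\[
v_{k+1}(Y)-w_{k+1}(Z)\le\alpha-\beta+hM\|Y-Z\|+Ch^2/\eta .
\]
Hence $e_{k+1}\le e_k+Ch^{3/2}$, and $v_N-w_N\le e_N\le C\sqrt h$.
\end{proof}

\section{Classification and lower bounds}\label{sec3}

We now formulate the computational problem. A function on $X$ is \emph{tabulated} if
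it is the multilinear interpolant of rational values on a uniform grid, with all the
values listed. A functional is \emph{explicit} if it has the form
\begin{equation}\label{explicit}
\mu\longmapsto\pair{g_0}\mu+\sum_{j=1}^n|\pair{g_j}\mu|
\end{equation}
with tabulated $g_0,\dots,g_n$. Explicit functionals are convex, and they can be
evaluated exactly in polynomial time at measures with rational atoms and weights. We
add one assumption:
\begin{enumerate}
\item[(A3)] On each bounded set, $H$ can be evaluated at a rational point within
$\gamma$, in time polynomial in $1/\gamma$ and in the length of the point.
\end{enumerate}

\noindent\textbf{Problem $\mathrm{HJD}(H,L)$.} The input consists of explicit
$L$-Lipschitz functionals $G$ and $-F$, a tabulated probability density $\rho$,
rational numbers $t\in(0,1]$ and $\bar u$, and an integer $1/\delta$ in unary. Under
the promise $|U(t,\rho)-\bar u|\ge\delta$, decide whether $U(t,\rho)>\bar u$.
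\medskip

Completeness is meant for promise problems, under polynomial-time many-one reductions.
We call $H$ convex, or concave, if $H(x,\cdot)$ is so for every $x$. We write $\one$
for the uniform density.

\begin{Theorem}\label{main}
Let $d\ge1$ and let $H$ satisfy (A1) and (A3). There is $L_0=L_0(H)$ such that, for
every $L\ge L_0$, the problem $\mathrm{HJD}(H,L)$ is
\begin{enumerate}
\item[(i)] in $\mathrm P$, if $H$ is convex;
\item[(ii)] $\mathrm{NP}$-complete, if $H$ is concave and not convex;
\item[(iii)] $\mathrm{PSPACE}$-complete, if $H$ is neither convex nor concave.
\end{enumerate}
Hardness in (ii) and (iii) holds with $F=0$, $\rho=\one$, and one time $t$ that depends
only on $H$.
\end{Theorem}

\begin{Theorem}\label{query}
Let $H$ and $L\ge L_0$ be as above. Let $F$ and $G$ be arbitrary functionals satisfying
(A2), accessible only through exact evaluations. If $H$ is convex, then $U(t,\rho)$ can
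be found within $\delta$ from a number of evaluations polynomial in $1/\delta$.
Otherwise there are $c>0$ and $t\in(0,1]$ such that, for all small $\delta$, the
following holds. Any randomized algorithm that finds $U(t,\one)$ within $\delta$ with
probability at least $2/3$, for $F=0$ and every such $G$, makes at least
$\exp(\delta^{-c})$ evaluations in the worst case.
\end{Theorem}

A \emph{$k$-level formula} for $\mathrm{HJD}(H,L)$ is a polynomial-time computable
rational-valued function $\mathcal J$ such that, for every input $I$,
\[
\Big|U(t,\rho)-\max_{w_1}\min_{w_2}\max_{w_3}\cdots\,
\mathcal J(I,w_1,\dots,w_k)\Big|<\delta ,
\]
where the $w_i$ range over bit strings of a length polynomial in that of $I$. Such a
formula places the problem in the class $\Sigma_k^p$. Theorem \ref{main} therefore
implies:

\begin{corollary}\label{noformula}
In case (iii), there is no $k$-level formula unless $\mathrm{PSPACE}=\Sigma_k^p$.
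\end{corollary}

\begin{remark}
With a polynomial number of grid points and digits, the discrete Hopf formula of
\cite{CLOY} is an expression of this shape with $k\le2$, the second level being the
Legendre transform of $G$. So are the usual space-time saddle point formulations.
\end{remark}

We derive the lower bounds from four lemmas. For the rest of this section, $F=0$.

\subsection{Reduction to a martingale problem}

For a compact convex set $\Lambda\subset[-1,1]^{n+1}$ and a continuous function $R$ on
$[0,t]\times\Lambda$, define
\[
\cV(R,\Lambda):=\sup\ \E\int_0^tR(\tau,\lambda(\tau))\,d\tau .
\]
The supremum is over $\Lambda$-valued martingales on finite filtered probability
spaces. Such a martingale changes only at finitely many deterministic times.

Let $\phi$ be a smooth solution of $\partial_s\phi+H(x,\nabla\phi)=0$ on
$[0,t]\times X$, where $t\le1$, with initial value $\phi_0$. Set
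\[
L_0:=\sqrt d\,\|\nabla\phi_0\|_\infty+\tfrac12
\]
and let $L\ge L_0$. By (A1), $|\nabla\phi|\le K$, so the cutoff is inactive near
$\nabla\phi$. Constants may now depend on $\phi$, which will be chosen in terms of $H$
alone. Let $\xi_s$ be the flow of the vector field $\nabla_pH(x,\nabla\phi(s,x))$, with
$\xi_0=\mathrm{id}$. Put
\[
J_s=D\xi_s,\qquad\rho_0=\det J_t,\qquad
B(s,\cdot)=J_s^{-1}\,D^2_{pp}H\big(\xi_s,\nabla\phi(s,\xi_s)\big)\,J_s^{-T}.
\]
The map $\xi_t$ carries the density $\rho_0$ to $\one$. We abbreviate $B[v]=v\cdot Bv$.

Let $\psi_0,\dots,\psi_n$ be smooth functions with $\pair{\psi_j}{\rho_0}=0$. Write
$\psi_\lambda=\sum_j\lambda_j\psi_j$ and $\Theta=1+\sum_j\|\psi_j\|_{C^2}$, and define
\begin{equation}\label{GR}
G_\Lambda(\mu)=\pair{\phi_0}\mu+\eps\max_{\lambda\in\Lambda}\pair{\psi_\lambda}\mu,
\qquad
R(\tau,\lambda)=-\frac12\int_XB(t-\tau,x)[\nabla\psi_\lambda]\,\rho_0\,dx .
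\end{equation}

\begin{Lemma}\label{expand}
If $0<\eps\Theta\le\frac12$, then $G_\Lambda$ is convex and $L_0$-Lipschitz, and the
solution with initial cost $G_\Lambda$ satisfies
\[
\big|U(t,\one)-\pair{\phi(t)}\one-\eps^2\cV(R,\Lambda)\big|\le C(\eps\Theta)^3 .
\]
The constant does not depend on $n$, $\Lambda$ or the $\psi_j$.
\end{Lemma}

\begin{proof}
The first assertion is immediate. Let
$Q(s,\lambda)=\frac12B(s,\cdot)[\nabla\psi_\lambda]$. This is a function on $X$ with
$\|Q(s,\lambda)\|_{C^1}\le C\Theta^2$ for $\lambda\in\Lambda$.

Fix $\lambda\in\Lambda$, and suppose that on some time interval $\chi(s,x)$ satisfies
$\partial_s\chi=-Q(s,\lambda)$ and $|\nabla\chi|\le C\Theta^2$. Define $z$ by
$z(s,\xi_s(x))=\eps\psi_\lambda(x)+\eps^2\chi(s,x)$. At the point $(s,\xi_s(x))$,
\[
\partial_sz+\nabla_pH(\cdot,\nabla\phi)\cdot\nabla z=-\eps^2Q(s,\lambda)(x),\qquad
\nabla z=J_s^{-T}\big(\eps\nabla\psi_\lambda+\eps^2\nabla\chi\big)(x).
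\]
In the Taylor expansion of $\tilde H$ about $\nabla\phi$, the quadratic term equals
$\eps^2Q+O((\eps\Theta)^3)$. Hence
\begin{equation}\label{resid}
\big|\partial_s(\phi+z)+\tilde H(\cdot,\nabla(\phi+z))\big|\le C(\eps\Theta)^3 .
\end{equation}

Let $h=t/N$, and define sets of triples by
\begin{align*}
\mathcal B_0&=\{(\phi_0+\eps\psi_\lambda,\ \lambda,\ 0):\lambda\in\Lambda\},\\
\mathcal B_{k+1}&=\Big\{\Big(S_h\Phi,\ \lambda,\ \chi-\int_{kh}^{(k+1)h}Q(s,\lambda)\,ds\Big):
(\Phi,\lambda,\chi)\in\conv\mathcal B_k\Big\}.
\end{align*}
By Lemma \ref{gen}(b), $U_k$ is the supremum of $\pair\Phi\cdot$ over the first
components of $\mathcal B_k$. Every third component satisfies
$|\nabla\chi|\le C\Theta^2kh$. We claim that on $\mathcal B_k$,
\begin{equation}\label{track}
\big\|(\Phi-\phi(kh))\circ\xi_{kh}-\eps\psi_\lambda-\eps^2\chi\big\|_\infty
\le C(\eps\Theta)^3kh .
\end{equation}
This is true for $k=0$. It passes to convex combinations, because the expression in the
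norm is affine in the triple. It passes from $\conv\mathcal B_k$ to $\mathcal B_{k+1}$
by \eqref{resid} and comparison on $X$. Integrating \eqref{track} against $\rho_0$ at
$k=N$ gives
\begin{equation}\label{UN}
\Big|U_N(\one)-\pair{\phi(t)}\one-\eps^2\sup_{\mathcal B_N}\pair\chi{\rho_0}\Big|
\le C(\eps\Theta)^3 .
\end{equation}

Unfolding the convex combinations, an element of $\mathcal B_N$ is described by a finite
weighted tree of depth $N$. Each vertex carries a point of $\Lambda$, and the point at
an inner vertex is the weighted mean of the points at its children. Walk down from the
root according to the weights, and let $\lambda(\tau)$ be the point at depth $i$ when
$\tau\in[ih,(i+1)h)$. This is a martingale, and
\[
\pair\chi{\rho_0}=\E\int_0^tR(\tau,\lambda(\tau))\,d\tau .
\]
Conversely, take any martingale $\lambda$ admitted in $\cV$. Replace it by its mean on
$[0,h)$ and by $\lambda(ih)$ on $[ih,(i+1)h)$ for $i\ge1$. The result comes from such a
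tree, and it differs from $\lambda$ on a set of times whose measure tends to $0$ with
$h$. Thus the supremum in \eqref{UN} tends to $\cV(R,\Lambda)$ as $N\to\infty$.
Proposition \ref{iter} completes the proof.
\end{proof}

\subsection{Prescribing the reward}

The next lemma is the only point in the lower bounds where the shape of $H$ is used.

\begin{Lemma}\label{profiles}
Suppose that $H$ is not convex. There are a rational $t\in(0,1]$, a smooth solution
$\phi$ on $[0,t]\times X$, a point $x^-$, and a smooth function $\beta^-$ supported in
the open unit ball of $\R^d$, such that
\[
b(\tau):=-\frac{\rho_0(x^-)}2\int_{\R^d}B(t-\tau,x^-)[\nabla\beta^-(y)]\,dy>0
\quad\text{on }[0,t].
\]
If $H$ is not concave either, these can be chosen together with $x^+\ne x^-$ and a
similar $\beta^+$, so that also
\[
a(\tau):=\frac{\rho_0(x^+)}2\int_{\R^d}B(t-\tau,x^+)[\nabla\beta^+(y)]\,dy>0,
\qquad(b/a)'(\tau)>0\quad\text{on }[0,t].
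\]
The points can be taken rational, and the functions $\phi,\rho_0,\beta^\pm,a,b$
computable within $\gamma$ in time polynomial in $1/\gamma$.
\end{Lemma}

\begin{proof}
We treat the second case. For the first, omit everything marked $+$. By assumption and
continuity there are rational $x^\pm,p^\pm,e^\pm$, with $x^+\ne x^-$, such that the
matrices $A^\pm=D^2_{pp}H(x^\pm,p^\pm)$ satisfy $\pm A^\pm[e^\pm]>0$. Let $\beta^\pm$ be
a standard bump function multiplied by $\cos(k\,e^\pm\cdot y)$. For a large integer $k$,
the term of order $k^2$ dominates, so $\pm\int A^\pm[\nabla\beta^\pm]>0$.

Choose a smooth $\phi_0$ with
\[
\nabla\phi_0(x^\pm)=p^\pm,\qquad D^2\phi_0(x^-)=0,\qquad D^2\phi_0(x^+)=-\kappa I .
\]
The method of characteristics gives a smooth solution for a short time. The functions
$B^\pm(s)=\pm\int B(s,x^\pm)[\nabla\beta^\pm]$ are positive at $s=0$.

At any point $x$, write $A=D^2_{pp}H(x,\nabla\phi_0(x))$ and $\Gamma=D^2\phi_0(x)$. Then
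$\partial_sJ_s|_{s=0}=D_x\nabla_pH+A\Gamma$. The pair $(\xi_s,\nabla\phi(s,\xi_s))$
solves Hamilton's equations, so it does not depend on $\Gamma$. It follows that
\[
\partial_sB(0,x)=B_1-2A\Gamma A ,
\]
where $B_1$ depends only on $x$ and $\nabla\phi_0(x)$. Therefore $B^\pm(0)$ and
$(B^-)'(0)$ are independent of $\kappa$, whereas
\[
(B^+)'(0)=\mathrm{const}+2\kappa\int|A^+\nabla\beta^+|^2 .
\]
The last integral is positive, since $B^+(0)>0$. Fix $\kappa$ so large that
$(B^-/B^+)'(0)<0$.

These strict inequalities at $s=0$ survive a small $C^2$ perturbation of $\phi_0$. We may
thus replace $\phi_0$ by a trigonometric polynomial with rational coefficients. They
then hold on $[0,t]$ for a small rational $t$. Since $b(\tau)$ and $a(\tau)$ are positive
multiples of $B^-(t-\tau)$ and $B^+(t-\tau)$, the asserted inequalities follow.

Finally, (A3) and finite differences give the derivatives of $H$ up to any fixed order in
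polynomial time. Euler's method for Hamilton's equations and their linearization gives
$\xi_s$, $J_s$, and $\phi$ along characteristics. The map $\xi_s$ can be inverted by
searching a grid. This proves the last assertion.
\end{proof}

From now on we use these objects, and the corresponding $L_0$. Given linear forms
$\ell_i^\pm$ on $\R^{n+1}$, consider the reward
\begin{equation}\label{R0}
R_0(\tau,\lambda)=b(\tau)\sum_i\ell_i^-(\lambda)^2-a(\tau)\sum_i\ell_i^+(\lambda)^2 .
\end{equation}
The second sum is required to be empty if $H$ is concave.

\begin{Lemma}\label{realize}
Let the integer $q\ge2$ bound $n+1$, the number of forms, and the moduli of their
coefficients. There are functions $\psi_j$ and a rational $\eps\ge q^{-C}$, independent of
$\Lambda$, such that every $G_\Lambda$ is $L_0$-Lipschitz and its solution satisfies
\begin{equation}\label{real}
\big|U(t,\one)-\pair{\phi(t)}\one-\eps^2\cV(R_0,\Lambda)\big|\le\eps^2/q .
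\end{equation}
Suppose also that $\Lambda=\{1\}\times[-1,1]^n$, and that the coefficients can be computed
within $\gamma$ in time polynomial in $q$ and $1/\gamma$. Then in time polynomial in $q$
one can compute $\eps$ and an explicit $L_0$-Lipschitz initial cost satisfying
\eqref{real}.
\end{Lemma}

\begin{proof}
For small $r>0$, let $x_i^\pm=x^\pm+(2ir,0,\dots,0)$, and set
\[
\beta_i^\pm(x)=r^{1-d/2}\beta^\pm\Big(\frac{x-x_i^\pm}r\Big),\qquad
\psi_\lambda=\sum_{\pm,i}\ell_i^\pm(\lambda)\big(\beta_i^\pm-\pair{\beta_i^\pm}{\rho_0}\big).
\]
This defines $\psi_j$ as the coefficient of $\lambda_j$. When $qr$ is small, the supports
of the $\beta_i^\pm$ are disjoint and lie within $3qr$ of $x^\pm$. Hence the reward $R$ in
\eqref{GR} has no cross terms. Freezing $B\rho_0$ at $x^\pm$ and using
$|\ell_i^\pm|\le q^2$ on $\Lambda$, we obtain
\[
|R-R_0|\le Cq^6r,\qquad\Theta\le Cq^3r^{-1-d/2}.
\]
Take $r=c\,q^{-7}$ with a small rational constant $c$. Let $\bar\Theta\le q^C$ be an
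integer upper bound for $\Theta$, and take $\eps=c/(q\bar\Theta^3)$. For $c$ small enough,
Lemma \ref{expand} gives \eqref{real} with $\eps^2/(2q)$ on the right.

If $\Lambda=\{1\}\times[-1,1]^n$, then $G_\Lambda$ has the form \eqref{explicit} with the
smooth functions $g_0=\phi_0+\eps\psi_0$ and $g_j=\eps\psi_j$. Tabulate them on a grid of
mesh $\gamma=q^{-C}$, with nodal errors at most $c\gamma/q$. Riemann sums give the numbers
$\pair{\beta_i^\pm}{\rho_0}$ to the required accuracy in polynomial time. For $C$ large,
the initial cost changes uniformly by at most $\eps^2/(2q)$, and by comparison so does
$U$. Multilinear interpolation increases Lipschitz constants by a factor of at most
$\sqrt d$. So the new cost has Lipschitz constant at most
$\sqrt d\,(\|\nabla\phi_0\|_\infty+\eps\Theta+2c)\le L_0$.
\end{proof}

\subsection{Simulating an interactive proof}

An instance of \emph{stochastic satisfiability} is a 3-CNF formula in variables
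$z_1,\dots,z_m\in\{\pm1\}$, each labelled \emph{chosen} or \emph{random}. Let $V_m(z)$ be
$1$ if $z$ satisfies the formula and $0$ otherwise. Let $V_{i-1}(z_1,\dots,z_{i-1})$ be the
maximum of $V_i$ over $z_i$ if $z_i$ is chosen, and the average if $z_i$ is random. We use
the following known fact:
\begin{equation}\label{IP}
\text{it is PSPACE-hard to distinguish }V_0=1\text{ from }V_0\le\tfrac12 .
\end{equation}
Indeed, every language in PSPACE has an interactive proof with public random bits, perfect
completeness, and soundness error at most $\frac12$ \cite{LFKN,Shamir,Shen}. Label the
prover's bits as chosen and the verifier's bits as random. Express acceptance of the
transcript by a 3-CNF formula, and place its auxiliary variables last, as chosen variables.

We first disguise the choices as random bits. To a random variable $z_i$ attach a
\emph{block} of one bit, equal to $z_i$. To a chosen variable attach a block of two bits,
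whose product is $z_i$. Denote the bits by $y_j$, and let $i(j)$ be the block containing
$j$. In terms of the bits, each original clause is a conjunction of at most eight clauses,
each on at most six distinct bits.

The vector $\lambda$ has a coordinate $\lambda_0=1$, a coordinate $\lambda_j$ for each bit,
and a coordinate $\lambda_c$ for each new clause. It ranges over
$\Lambda=\{1\}\times[-1,1]^n$, where $n$ is the total number of bits and new clauses. If
the clause $c$ is the disjunction of the $k_c$ conditions $\sigma_{cj}y_j=1$, put
\[
\ell_c(\lambda)=\sum_{j\in c}\sigma_{cj}\lambda_j-\lambda_0-(k_c-1)\lambda_c .
\]
Suppose that $\lambda_j=y_j\in\{\pm1\}$ for all $j\in c$. If $y$ satisfies $c$, then
$\ell_c=0$ for some $\lambda_c\in[-1,1]$. If $y$ violates $c$, then $\ell_c\le-2$ for every
$\lambda_c\in[-1,1]$.

Assume that $H$ is neither convex nor concave. Let
\[
\Delta=\frac t{m+1},\qquad\tau_i=i\Delta,\qquad\theta_i=\frac{b(\tau_i)}{a(\tau_i)},
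\qquad w_i(\tau)=b(\tau)-\theta_ia(\tau).
\]
By Lemma \ref{profiles}, $w_i(\tau)$ has the sign of $\tau-\tau_i$, and there is
$c_0=c_0(H)>0$ with
\begin{equation}\label{c0}
|w_i(\tau)|\ge c_0|\tau-\tau_i|,\qquad a(\tau)\ge c_0 .
\end{equation}
In \eqref{R0}, take the bit coordinates $\lambda_j$ as the forms $\ell^-$. Take
$\sqrt{\theta_{i(j)}}\,\lambda_j$ and the $\ell_c$ as the forms $\ell^+$. Then
\[
R_0(\tau,\lambda)=\sum_jw_{i(j)}(\tau)\lambda_j^2-a(\tau)\sum_c\ell_c(\lambda)^2 .
\]
Set $\cV_0=\sum_j\int_{\tau_{i(j)}}^tw_{i(j)}\,d\tau$.

\begin{Lemma}\label{gap}
If $V_0=1$, then $\cV(R_0,\Lambda)=\cV_0$. If $V_0\le\frac12$, then
$\cV(R_0,\Lambda)\le\cV_0-c_1n^{-4}$, where $c_1=c_1(H)>0$.
\end{Lemma}

\begin{proof}
The deficit $\mathcal D=\cV_0-\E\int_0^tR_0(\tau,\lambda(\tau))\,d\tau$ of a martingale is a
sum of nonnegative terms:
\begin{equation}\label{deficit}
\mathcal D=\sum_j\Big(\int_0^{\tau_{i(j)}}|w_{i(j)}|\,\E\lambda_j^2\,d\tau
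+\int_{\tau_{i(j)}}^tw_{i(j)}\,\E(1-\lambda_j^2)\,d\tau\Big)
+\sum_c\int_0^ta\,\E\,\ell_c(\lambda)^2\,d\tau .
\end{equation}

Suppose that $V_0=1$. Generate the blocks in order. For a random variable, toss a fair
coin. For a chosen variable, let $z_i$ maximize $V_i$, toss a fair coin for the first bit,
and choose the second bit so that the product is $z_i$. Every bit has conditional mean zero
given the earlier blocks, and the formula is always satisfied. Complete the bits to a random
vector $\lambda^*\in\Lambda$ with $\ell_c(\lambda^*)=0$ for all $c$. Let $\lambda(\tau)$ be
the conditional expectation of $\lambda^*$ given the blocks with $\tau_i\le\tau$. Then
$\lambda_j(\tau)$ is $0$ before $\tau_{i(j)}$ and $\pm1$ afterwards, and
$\ell_c(\lambda(\tau))=0$. Hence $\mathcal D=0$.

Now suppose that $V_0\le\frac12$, and take any martingale. Put
$\omega=8\mathcal D/(c_0\Delta^2)$. It suffices to show $\sqrt\omega\ge1/(10n)$, because
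$m\le n$. We may assume $\omega\le1$. For $0\le i\le m$, let $\lambda^i$ and $\mathcal F_i$ be
the martingale and its $\sigma$-algebra at time $\tau_i+\Delta/2$. The square of a martingale
has nondecreasing expectation. Apply this fact and \eqref{c0} to the parts of \eqref{deficit}
over $[\tau_i-\Delta/2,\tau_i]$, over $[\tau_i,\tau_i+\Delta/2]$, and over $[t-\Delta/2,t]$.
For $i=i(j)$ and every $c$, this gives
\begin{equation}\label{three}
\E(\lambda_j^{i-1})^2\le\omega,\qquad\E\big[1-(\lambda_j^i)^2\big]\le\omega,\qquad
\E\,\ell_c(\lambda^m)^2\le\omega .
\end{equation}
Let $y_j\in\{\pm1\}$ be the sign of $\lambda_j^{i(j)}$, with $\operatorname{sign}0=1$, and let
$z$ be the assignment encoded by $y$. Then $z_i$ is $\mathcal F_i$-measurable. For $k\ge i(j)$,
the martingale property and \eqref{three} give
\begin{equation}\label{round}
\E|y_j-\lambda_j^k|=\E\big(1-y_j\lambda_j^k\big)=\E\big(1-|\lambda_j^{i(j)}|\big)\le\omega .
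\end{equation}

If $y$ violates $c$, then $2\le|\ell_c(\lambda^m)|+\sum_{j\in c}|y_j-\lambda_j^m|$. This event
has probability at most $(\sqrt\omega+6\omega)/2\le4\sqrt\omega$. Therefore
\[
\E V_m(z)\ge1-4n\sqrt\omega .
\]

On the other hand, $V_i\le V_{i-1}$ along $z$ when $z_i$ is chosen. When $z_i=y_j$ is random,
we have $V_i=V_{i-1}+\vartheta y_j$, where $\vartheta$ is $\mathcal F_{i-1}$-measurable and
$|\vartheta|\le\frac12$. By \eqref{three} and \eqref{round},
\[
\E[\vartheta y_j]=\E[\vartheta\lambda_j^{i-1}]+\E[\vartheta(y_j-\lambda_j^i)]
\le\tfrac12(\sqrt\omega+\omega)\le\sqrt\omega .
\]
Summing over $i$ gives $\E V_m(z)\le\frac12+n\sqrt\omega$. The two bounds imply
$\sqrt\omega\ge1/(10n)$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems \ref{main} and \ref{query}]
\emph{PSPACE-hardness.} Given an instance of \eqref{IP}, form $R_0$ as above. Let
$g=c_1n^{-4}$, taking $c_1$ rational. Apply Lemma \ref{realize} with an admissible
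$q\ge4/g$ of order $n^4$. In polynomial time we obtain an explicit $G$ for which, by Lemma
\ref{gap},
\[
\frac{U(t,\one)-\pair{\phi(t)}\one}{\eps^2}\quad
\begin{cases}
\ge\cV_0-g/4&\text{if }V_0=1,\\
\le\cV_0-3g/4&\text{if }V_0\le\frac12.
\end{cases}
\]
By Riemann sums, compute a rational $\bar u$ within $\eps^2g/8$ of
$\pair{\phi(t)}\one+\eps^2(\cV_0-g/2)$. Let $1/\delta=\lceil8/(\eps^2g)\rceil$, which is
polynomially bounded in $n$. The promise holds, and $U(t,\one)>\bar u$ exactly when $V_0=1$.

\emph{NP-hardness.} Let $H$ be nonconvex, and put $\bar b=\int_0^tb>0$. If
$R_0=b(\tau)f(\lambda)$, then a constant martingale is optimal, so
\begin{equation}\label{static}
\cV(R_0,\Lambda)=\bar b\,\max_\Lambda f .
\end{equation}
Given a graph on $n$ vertices, use the forms $\ell^-_{jk}=\lambda_j-\lambda_k$, one for each
edge, and $\Lambda=\{1\}\times[-1,1]^n$. The convex function $f$ is maximal at a vertex of the
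cube. So $\cV$ is $4\bar b$ times the size of a maximum cut. Lemma \ref{realize}, with
$q\ge1/\bar b$ and a threshold chosen as above, gives a reduction from the NP-complete
unweighted maximum cut problem \cite{GJS}.

\emph{Evaluations.} Let $H$ be nonconvex, and use the forms $\ell_j^-=\lambda_j$ for
$1\le j\le n$. Let $\mathcal O\subset\R^n$ be the closed Euclidean ball of radius $\frac12$
about $0$. For $\sigma\in\{\pm1\}^n$ put
\[
\Lambda_0=\{1\}\times\mathcal O,\qquad
\Lambda_\sigma=\{1\}\times\conv\big(\mathcal O\cup\{\sigma/\sqrt n\}\big).
\]
By \eqref{static}, the values $\cV$ are $\bar b/4$ and $\bar b$. For large $n$, Lemma
\ref{realize} with $q=n+1$ shows that the two values of $U(t,\one)$ differ by at least
$n^{-C}$.

Write $v=(\pair{\psi_j}\mu)_{j=1}^n$. We have $G_{\Lambda_\sigma}(\mu)=G_{\Lambda_0}(\mu)$
unless $\sigma\cdot v>\sqrt n\,|v|/2$. For fixed $\mu$ and uniformly random $\sigma$, this has
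probability at most $e^{-n/8}$, by Hoeffding's inequality. So an algorithm making $k$
evaluations behaves identically on the two costs, except with probability $ke^{-n/8}$. If
$2\delta<n^{-C}$ and it succeeds on each cost with probability $2/3$, then
$k\ge e^{n/8}/3$. Taking $n$ to be a small power of $1/\delta$ proves the bound.
\end{proof}

\section{Algorithms}\label{sec4}

This section proves the upper bounds, for arbitrary $L$ and with $F$ present. Choose $N$ of
order $\delta^{-2}$ so that the error in Proposition \ref{iter} is at most $\delta/4$, and let
$h=t/N$. We use a uniform grid on $X$ whose mesh $\gamma$ is a sufficiently small multiple of
$\delta/N$. Let $\mathcal M$ be the set of probability measures on the grid with weights in
$\gamma^{d+1}\Z$. It is $C\gamma$-dense in $\PX$. Since $U_N$ is $K$-Lipschitz, we may round
$\rho$ to an element of $\mathcal M$.

For $\Phi$ with $\Lip\Phi\le C$, the Lax-Friedrichs scheme approximates $S_h\Phi$ uniformly,
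with an error bounded by a constant times the square root of its own mesh \cite{Sou}. The
scheme is nonexpansive, so rounding errors only add up. By (A3), $S_h\Phi$ can therefore be
computed within $\gamma$ in time polynomial in $1/\gamma$.

\subsection{General Hamiltonians}

Let $\mathcal N$ be the set of functions tabulated on the grid, with nodal values in
$\gamma\Z$, that vanish at the origin and change by at most $(K+1)\gamma$ between neighbouring
nodes. These functions are $C$-Lipschitz. Every $K$-Lipschitz function vanishing at the origin
is within $C\gamma$ of one of them.

\begin{algorithm}\label{alg1}
Let $\tilde S_h\Phi$ be the computed approximation of $S_h\Phi$. On $\mathcal M$, define
$\tilde U_0=G$ and
\[
\tilde U_{k+1}(\mu)=\max_{\Phi\in\mathcal N}\ \min_{\nu\in\mathcal M}
\big\{\pair{\tilde S_h\Phi}\mu-\pair\Phi\nu+\tilde U_k(\nu)-hF(\nu)\big\}.
\]
Evaluate $\tilde U_N(\rho)$ by depth-first recursion, and compare it with $\bar u$.
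\end{algorithm}

By \eqref{hopf} and Lemma \ref{gen}, $U_k$ obeys the same recursion with the exact $S_h$ and
with $\nu\in\PX$. There $\Phi$ may range over any subset of $C(X)$ containing the
$K$-Lipschitz functions that vanish at the origin. The exact objective is $2$-Lipschitz in
$\Phi$ for the uniform norm, and it is $C$-Lipschitz in $\nu$ when $\Phi\in\mathcal N$. Hence
\[
\max_{\mathcal M}|\tilde U_{k+1}-U_{k+1}|\le\max_{\mathcal M}|\tilde U_k-U_k|+C\gamma ,
\]
and the final error is less than $\delta$. The recursion has depth $N$, and each level stores
polynomially many bits. So $\mathrm{HJD}(H,L)$ belongs to PSPACE.

\subsection{Convex and concave Hamiltonians}

Suppose that $H$ is convex, and set $\mathcal C(y,x)=S_h\big(K\dist(\cdot,y)\big)(x)$. This
kernel is $K'$-Lipschitz in each variable. A $K$-Lipschitz function $\Phi$ equals
$\min_y\{\Phi(y)+K\dist(\cdot,y)\}$. For a convex Hamiltonian, the minimum of finitely many
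Lipschitz solutions is a solution, since Lipschitz almost-everywhere subsolutions are
viscosity subsolutions. Passing to a uniform limit gives
\[
S_h\Phi(x)=\min_y\{\Phi(y)+\mathcal C(y,x)\}.
\]
Let $W$ be convex and $K$-Lipschitz. Integrate against $\rho$, take the supremum over the
$K$-Lipschitz minorants of $W$, and apply Sion's theorem. We obtain
\begin{equation}\label{plan}
T_hW(\rho)=\min_{\pi\in\mathcal P(X\times X),\ \pi_2=\rho}
\Big\{W(\pi_1)+\int\mathcal C\,d\pi\Big\},
\end{equation}
where $\pi_1,\pi_2$ are the marginals of $\pi$. If $H$ is concave, use
$\mathcal C(y,x)=S_h(-K\dist(\cdot,y))(x)$ instead. The same argument gives \eqref{plan} with a
maximum, and now only two suprema have to be exchanged.

Iterating \eqref{plan}, we find that $U_N(\rho)$ is the minimum, respectively the maximum, of
the convex function
\begin{equation}\label{program}
G(\pi^0_1)+\sum_{k=0}^{N-1}\Big(\int\mathcal C\,d\pi^k-hF(\pi_1^k)\Big),
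\qquad\pi_2^k=\pi_1^{k+1}\ \ (k<N-1),\quad\pi_2^{N-1}=\rho .
\end{equation}
Pushing every plan to the grid by the same rounding map preserves the constraints and changes
the objective by at most $CN\gamma$. Replacing the values of $\mathcal C$ by computed ones
changes it by at most $N\gamma$. What remains is a convex function on a rational polytope of
polynomial size.

\begin{algorithm}\label{alg2}
If $H$ is convex, minimize the discretized function \eqref{program} within $\delta/4$ by the
ellipsoid method, and compare the result with $\bar u$. If $H$ is concave, guess a vertex of the
polytope, and accept if the objective there exceeds $\bar u$.
\end{algorithm}

For the minimization, work in the affine hull of the polytope. Product plans with uniform first
marginals give a relative interior point, with an inner radius at least a fixed power of
$\delta$. On such a body, a Lipschitz convex function can be minimized in polynomial time from
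its values alone \cite[Section 4.3]{GLS}. This proves Theorem \ref{main}(i) and the upper bound
in Theorem \ref{query}. For the maximization, a convex function attains its maximum at a vertex,
and vertices have polynomial length. So the problem belongs to NP when $H$ is concave. Together
with Section \ref{sec3}, this completes the proofs of Theorems \ref{main} and \ref{query}.

\section{Examples}\label{sec5}

\begin{example}
Consider the saddle Hamiltonian $H=\frac12(p_1^2-p_2^2)$ on the two-dimensional torus, used in
the last experiment of \cite{CLOY}. Here the problem is PSPACE-complete already for $t=1$ and
$L=1$. To see this, we verify the conclusion of Lemma \ref{profiles} directly. Take
\[
\phi_0(x)=\frac{\cos2\pi x_1+\cos2\pi x_2}{8\pi^2},\qquad x^+=(0,0),\qquad
x^-=(\tfrac14,\tfrac14).
\]
With $A=\operatorname{diag}(1,-1)$, the flow is $\xi_s(x)=x+sA\nabla\phi_0(x)$. It is a
diffeomorphism for $s\le1$, because $\|D^2\phi_0\|\le\frac12$. We find
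\[
B(s,x^-)=A,\qquad B(s,x^+)=\operatorname{diag}\big((1-s/2)^{-2},\,-(1+s/2)^{-2}\big).
\]
Both diagonal entries of the second matrix have positive derivative. Choose $\beta^\pm$ as
before, with $\pm\int A[\nabla\beta^\pm]>0$. Then $b$ is a positive constant, $a>0$, and $a'<0$
on $[0,1]$. Finally $L_0=\frac1{2\pi}+\frac12<1$.
\end{example}

\begin{example}
In every dimension, $H=\frac12|p|^2$ gives a problem in P, while $H=-\frac12|p|^2$ gives an
NP-complete problem for large $L$. On the circle, $H(p)=p^3$ and the coercive double well
$H(p)=(p^2-1)^2$ give PSPACE-complete problems for large $L$. For each of these Hamiltonians, the
equation on $X$ itself can be solved within $\delta$ in time polynomial in $1/\delta$.
\end{example}

\section{Discussions}

Under (A1)--(A3), and unless $\mathrm P=\mathrm{NP}$, the curse of infinite dimensionality can be
overcome for all Lipschitz bounds exactly when $H$ is convex in $p$. For concave $H$, one
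maximization still suffices, although it is NP-hard unless $H$ is affine. For all other $H$,
polynomially many steps of the Hopf formula give the solution, and no bounded number of
optimization levels can replace them unless the polynomial hierarchy collapses.

These are worst-case statements. They do not exclude good performance of the method of
\cite{CLOY} on particular data, and we have not optimized any exponent. We have not treated
equations with idiosyncratic or common noise. Our hard instances also use the absolute values in
\eqref{explicit}, and we do not know whether hardness persists for convex quadratic initial costs.

\end{document}
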